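# Recovering Arbitrarily Overlapping Blocks in the Presence of Noise: A Fixed-Parameter Algorithm at the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frequent itemset is a block of 1s in a binary matrix. Real databases contain many such blocks, which overlap and are obscured by noise. We study the recovery of an arbitrary union of $r$ blocks in an $n\times m$ matrix. Each entry is independently flipped with probability $p<1/2$ and revealed with probability $q$. Put $\Delta=q(1-2p)^2nm/(n+m)$. Exhaustive search recovers almost all entries when $\Delta/r\to\infty$. Existing guarantees for efficient methods need $\Delta$ of order $r^2$, or assumptions on the blocks.

We close this gap with a fixed-parameter algorithm. Given $p$, $q$ and $r$, it runs in time $2^{O(r)}\mathrm{poly}(n,m)$ and, with high probability, errs on an $O(\sqrt{r/\Delta})$ fraction of the entries. Nothing is assumed about the blocks. For fixed $p$, this completes a matrix of Boolean rank $r$ to accuracy $\epsilon$ from $O(r(n+m)/\epsilon^2)$ noisy entries. More generally, for each $t\le r$, time $2^{O(t)}\mathrm{poly}(n,m)$ gives error $O(r/\sqrt{t\Delta})$.

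The condition $\Delta/r\to\infty$ is necessary for every estimator, provided $r\le\min(n,m)$ and $q(1-2p)^2$ stays away from 1. Under the planted clique conjecture, the exponent $1/2$ of $\Delta$ cannot be improved in polynomial time, already for $r=O(\log n)$, $q=1$ and $p=1/3$.

## 1 Introduction

A transaction database is a binary matrix whose rows are transactions and whose columns are items. An itemset $I$ and a set $T$ of transactions supporting it form a *block* $T\times I$ of 1s.

Liu, Paulsen, Sun, Wang, Nobel and Prins [18] observed that noise breaks blocks into fragments of logarithmic size, and introduced approximate frequent itemsets as a remedy. Their recovery theorem, developed further in [25], concerns one block on a background of 0s. It uses the largest square approximate itemset, for which they give no polynomial-time algorithm.

The applications behind that work involve many patterns that share transactions and items. This paper determines, up to a constant factor, how much corruption such a collection can withstand. It also gives an algorithm that reaches this limit in polynomial time for every fixed number of patterns.

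### 1.1 Overlapping Patterns under Noise

We identify a block with its indicator matrix. Let $\mathcal B_r$ be the class of $n\times m$ binary matrices that are unions of $r$ possibly empty blocks. These are the matrices of Boolean rank at most $r$. As in [18], the true matrix $X$ is corrupted to

$$Y=X\oplus Z,\qquad Z_{ij}\ \text{independent Bernoulli}(p),\quad 0\le p<1/2. \tag{1.1}$$

Each entry of $Y$ is then revealed independently with probability $q\in(0,1]$. The model of [18] has $q=1$.

**Definition 1.1.** The *contrast* of the observation is $\gamma=1-2p$, and its *strength* is

$$\Delta=q\gamma^2\,\frac{nm}{n+m}.$$

The *error* $\mathrm{err}(\hat X)$ of an estimate is the fraction of the $nm$ entries on which $\hat X\ne X$.

The class $\mathcal B_r$ has at most $2^{r(n+m)}$ members. A union bound therefore shows that maximum likelihood has error $O(r/\Delta)$; see (7.1). The question is whether an efficient method can succeed when $\Delta$ is only a large multiple of $r$.

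### 1.2 The Cost of Overlap

A union of $r$ blocks can have real rank $2^r-1$, so bounds based on rank are weak. Margins do better. If $C_1,\dots,C_r$ are the blocks, then $2\sum_lC_l-1$ is at least $1$ on the 1s of $X$ and equals $-1$ on the 0s. Its max norm is at most $2r+1$. The resulting generalization bounds [23, 24] become nontrivial when $\Delta$ is of order $r^2$.

A better choice of representing matrix cannot remove the square.

**Proposition 1.** *For infinitely many $r$ there is an $n\times n$ matrix $X\in\mathcal B_r$ with the following property. Every real matrix $M$ whose mean hinge loss $n^{-2}\sum_{ij}(1-(2X_{ij}-1)M_{ij})_+$ is at most $1/4$ has nuclear norm at least $r^{1-o(1)}n$.*

Here $(a)_+=\max\{a,0\}$. The proof is in the appendix. On these matrices, margin bounds based on the nuclear norm or the max norm need $\Delta\ge r^{2-o(1)}$.

### 1.3 Challenges and Contributions

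A block may be very large and still be the sole explanation of only a $1/r$ fraction of the matrix. A norm constraint charges it for the noise on its whole area. We would like to charge it only for the entries that are still undecided.

There are two obstacles. The undecided entries are not known in advance. Also, the condition that a block contain few of them is bilinear in its rows and columns, so it is not convex.

We overcome both. The bilinear condition can be replaced by a union of convex conditions, each indexed by a short list of columns. A semidefinite relaxation under any of these conditions correlates with the noise at the scale that a union bound gives for true blocks. The relaxation can then be used to shrink the undecided set, and the process is repeated.

The result is recovery at $\Delta=O(r)$ in time $2^{O(r)}\mathrm{poly}(n,m)$, which is polynomial for $r=O(\log(nm))$. We do not reach this threshold in time polynomial in $r$. Our error is a fraction of the whole matrix, so blocks of negligible area may be missed.

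### 1.4 Outline

Section 2 reviews earlier work. Section 3 states the recovery theorem, and Section 4 develops the algorithm. Section 5 proves the lower bounds, and Section 6 concludes. The appendix completes the proofs.

## 2 Background and Related Work

Efficient recovery is well studied for non-overlapping blocks [10, 26]. Other results allow overlapping item sets with disjoint transaction clusters [20], assume random sparse factors [9], or find one dense submatrix among many [21]. Singular value thresholding [8] and one-bit matrix completion [7] are controlled by rank or norm, as in Section 1.2.

For Boolean matrix completion, Ravanbakhsh, Póczos and Greiner [22] proposed message passing and evaluated it experimentally. We know of no earlier guarantee over all of $\mathcal B_r$ that has $\Delta=o(r^2)$ and running time polynomial in $n,m$ for fixed $r$.

Boolean matrix factorization is surveyed in [19]. For fixed $r$, it has approximation schemes on fully observed matrices [4, 13]. They do not settle our problem. The optimal distance to $Y$ is about $pnm$, so recovery calls for relative accuracy below $\gamma$. At the threshold, with $n=m$, the contrast $\gamma$ is of order $\sqrt{r/n}$, and their time bounds become exponential in $n$.

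Fixing the number of patterns does not in general remove computational gaps. In the stochastic block model with a large fixed number of communities, efficient methods are conjectured to fail well above the information-theoretic threshold [11]. For $\mathcal B_r$ and any fixed accuracy, our result bounds the corresponding gap by a constant independent of $r$.

Several ingredients have earlier sources:

- Guessing a set on a small sample goes back to graph containers [16] and exhaustive sampling [2].
- Grothendieck's inequality is used to control sparse noise in [14, 24].
- Repeatedly restricting to an uncertain region is the localization idea of [3].
- Our final loss is a form of the noise-tolerant hinge loss of [6, 12].
- Our splitting of one observation into several follows [5, 15].

The new steps are the relaxation of Section 4.1, its noise bound, and the halving procedure built on them.

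## 3 Recovery of Overlapping Blocks in Noise

**Theorem 1.** *There are an absolute constant $c$ and a randomized algorithm with the following property. The algorithm is given the revealed entries, $p$, $q$, and integers $1\le t\le r$. It runs in time $2^{O(t)}\mathrm{poly}(n,m)$. For every $X\in\mathcal B_r$, with probability at least $1-2^{-(n+m)}$, its output satisfies*

$$\mathrm{err}(\hat X)\le \frac{c\,r}{\sqrt{t\Delta}}. \tag{3.1}$$

*In particular, $t=r$ gives $\mathrm{err}(\hat X)\le c\sqrt{r/\Delta}$.*

As an illustration, let $n=m$ and fix a target error $\epsilon$.

- If $p=0.1$, it suffices to reveal $O(r/\epsilon^2)$ entries per transaction on average, however large $n$ is.
- If $q=1$, the noise level may be as high as $1/2-O(\sqrt{r/n}/\epsilon)$.
- If $q=1$, $p$ is fixed and $r=n^\alpha$ with $1/2<\alpha<1$, recovery takes time $2^{O(n^{2\alpha-1}/\epsilon^2)}$. Here the margin bounds give nothing.

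The idea of the proof is as follows. We keep a set $S$ of undecided entries, and declare all other entries to be 1. Suppose that each block meets $S$ in at most $nm/s$ entries. In time $2^{O(s)}\mathrm{poly}(n,m)$ we build a convex set that contains all the blocks. Its members have normalized correlation $O(1/\sqrt{s\Delta})$ with the noise on $S$.

One convex program over this set shrinks $S$ so that $s$ doubles. It wrongly decides an $O(\sqrt{s/\Delta})$ fraction of the entries, and these losses form a geometric series. When $s$ reaches $t$, a second program fits all $r$ blocks together, at a cost of $O(r/\sqrt{t\Delta})$.

With more time as a function of $r$, the output can be a list of blocks, and the noise parameters need not be known.

**Corollary 1.** *There is an algorithm that is given only $r$ and the revealed entries, runs in time $f(r)\,\mathrm{poly}(n,m)$ for a computable $f$, and outputs $r$ blocks. For every $X\in\mathcal B_r$, with probability at least $0.9$, their union has error $O(\sqrt{r/\Delta})$.*

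Both results are deduced in the appendix from the lemmas of the next section.

## 4 Recovery Algorithm

For $n\times m$ matrices, write $\langle A,B\rangle=(nm)^{-1}\sum_{ij}A_{ij}B_{ij}$, and let $A\circ B$ be the entrywise product. Scalar operations on matrices and vectors act entrywise. Sets of entries are identified with binary matrices. Let $O=1-X$ mark the 0s of $X$.

Each round uses its own observation of $X$, with parameters $q',\gamma'$ and strength $\Delta'$. Encode it by $\tilde Y_{ij}=+1,-1,0$ for a revealed 1, a revealed 0 and a hidden entry. Put

$$H=\frac12-\frac{\tilde Y}{2q'\gamma'},\qquad N=H-O,\qquad \nu=\frac1{q'\gamma'^2}=\frac{nm}{(n+m)\Delta'}.$$

The entries of $N$ are independent and have mean zero. They satisfy $|N_{ij}|\le\nu$ and $\mathbb E N_{ij}^2\le\nu$. We use Markov's inequality together with $e^z\le1+z+z^2$ for $z\le1$. For a fixed matrix $A$ and $\lambda>0$ with $\lambda\nu\max|A_{ij}|\le1$, they give

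$$P\Big(\sum N_{ij}A_{ij}>\lambda\nu\sum A_{ij}^2+\frac z\lambda\Big)\le e^{-z}\qquad(z>0). \tag{4.1}$$

### 4.1 Fingerprints

Fix a binary matrix $S$ and an integer $s\ge1$.

**Definition 4.1.** A *fingerprint* is a multiset $J$ of at most $s$ columns. Its *profile* is the vector $h$ with $h_i=(2/s)\sum_{j\in J}S_{ij}$. For $d\in[0,1]^n$ and $e\in[0,1]^m$, put $g=Se/m$ and

$$\Phi_h(d,e)=\frac1n\sum_i\big[d_ih_i+(g_i-h_i)_+\big].$$

The function $\Phi_h$ is convex in $(d,e)$. It will replace the bilinear form $\langle S,de^\top\rangle$.

**Lemma 4.1.** *(a) For every profile $h$, $\langle S,de^\top\rangle\le\Phi_h(d,e)$.*

*(b) Draw $s$ independent uniform columns, and keep each drawn column $j$ independently with probability $e_j$. The profile of the kept columns satisfies $\mathbb E\,\Phi_h(d,e)\le2\langle S,de^\top\rangle+1/s$.*

**Proof.** We have $\langle S,de^\top\rangle=n^{-1}\sum_id_ig_i$ and $d_ig_i\le d_ih_i+(g_i-h_i)_+$. This proves (a).

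In (b), $sh_i/2$ is Binomial$(s,g_i)$, so $\mathbb Eh_i=2g_i$. If $g_i>0$, then

$$(g_i-h_i)_+\le\frac{(g_i-h_i/2)^2}{g_i},$$

and the right side has mean $(1-g_i)/s$. If $g_i=0$, the left side vanishes. ∎

**Definition 4.2.** Let $K_h$ be the set of entrywise nonnegative matrices $M_{ij}=U_i\cdot V_j$, where the vectors $U_i,V_j$ satisfy

$$d_i:=|U_i|^2\le1,\qquad e_j:=|V_j|^2\le1,\qquad \Phi_h(d,e)\le6/s.$$

Draw $3(n+m)$ independent lists of $s$ independent uniform columns. The *relaxation* $K=K(S,s)$ is the convex hull of the sets $K_h$, where $h$ ranges over the profiles of all sublists of these lists.

At most $3(n+m)2^s$ profiles are used, and $0\in K$.

**Lemma 4.2.** *With probability at least $1-e^{-(n+m)}$, the set $K$ contains every $C=T\times I$ with $\langle S,C\rangle\le1/s$.*

**Proof.** Use one-dimensional vectors, with $d=1_T$ and $e=1_I$. In each list, the columns that lie in $I$ form a fingerprint distributed as in Lemma 4.1(b). Its profile has $\mathbb E\Phi_h\le3/s$, so $C\in K_h$ with probability at least $1/2$. Hence $C\notin K$ with probability at most $8^{-(n+m)}$. There are at most $2^{n+m}$ choices of $C$. ∎

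### 4.2 Noise on the Relaxation

**Theorem 4.1.** *Fix $S$ and an integer $1\le s\le\Delta'$, and put $\beta=250/\sqrt{s\Delta'}$. With probability at least $1-e^{-(n+m)}$, every profile $h$ and every $M\in K_h$ satisfy*

$$|\langle N,S\circ M\rangle|\le\beta.$$

**Proof.** We first define one event that covers a countable family of rank-one matrices. We then reduce every $M$ to that family.

*Step 1: the event.* Let $h^{(1)}$ be any profile for $S$, and $h^{(2)}$ any profile for $S^\top$. Put

$$\sigma_i=(1+sh^{(1)}_i)^{-1/2},\qquad \tau_j=(1+sh^{(2)}_j)^{-1/2},\qquad \lambda=\frac{\sqrt{s/\Delta'}}{4\nu}\le\frac1{4\nu}.$$

Consider vectors $\tilde x=\sigma\circ k$ and $\tilde y=\tau\circ l$, with $k\in\mathbb Z^n$ and $l\in\mathbb Z^m$, whose entries lie in $[-2,2]$. By (4.1), the inequality

$$\sum N_{ij}S_{ij}\tilde x_i\tilde y_j\le\lambda\nu\sum S_{ij}\tilde x_i^2\tilde y_j^2+\frac{|k|^2+|l|^2+4(n+m)}{\lambda} \tag{4.2}$$

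fails with probability at most $\exp(-|k|^2-|l|^2-4(n+m))$.

Since $s\le\Delta'\le(n+m)/4$, the number of pairs of profiles is at most $\binom{m+s}s\binom{n+s}s\le4^{n+m}$. Also $\sum_{a\in\mathbb Z}e^{-a^2}<2$. So (4.2) holds for all choices at once, except with probability $(8e^{-4})^{n+m}\le e^{-(n+m)}$. Assume that it does.

*Step 2: rank one.* Let $M\in K_h$, with squared lengths $d,e$. Lemma 4.1(a) gives $\langle S,de^\top\rangle\le6/s$.

Grothendieck's inequality states that, for unit vectors $U_i,V_j$, the sum $|\sum A_{ij}\,U_i\cdot V_j|$ is at most $K_G$ times the maximum of $\sum A_{ij}\xi_i\eta_j$ over signs $\xi_i,\eta_j$. The constant satisfies $K_G<2$ [17]. Apply it with $A_{ij}=N_{ij}S_{ij}\sqrt{d_ie_j}$. We obtain numbers $x_i=\pm\sqrt{d_i}$ and $y_j=\pm\sqrt{e_j}$ such that

$$|\langle N,S\circ M\rangle|\le2\langle N,S\circ xy^\top\rangle. \tag{4.3}$$

*Step 3: choosing the grids.* By Lemma 4.1(b), some profile $h^{(1)}$ has $\Phi_{h^{(1)}}(d,e)\le13/s$. The corresponding $\sigma$ satisfies $\sigma_i^2h_i^{(1)}\le1/s$, and so

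$$\frac1n\sum_i\frac{d_i}{\sigma_i^2}\le14,\qquad \langle S,\sigma^2e^\top\rangle\le\Phi_{h^{(1)}}(\sigma^2,e)\le\frac{14}s.$$

Thus $d'=(d+\sigma^2)/2$ lies in $[0,1]^n$ and has $\langle S,d'e^\top\rangle\le10/s$.

Apply the same argument to $S^\top$ and the pair $(e,d')$. It gives a profile $h^{(2)}$ whose $\tau$ satisfies

$$\frac1m\sum_j\frac{e_j}{\tau_j^2}\le22,\qquad \langle S,d'(\tau^2)^\top\rangle\le\frac{22}s.$$

It follows that $\langle S,(d+\sigma^2)(e+\tau^2)^\top\rangle\le64/s$.

*Step 4: rounding.* Round each $x_i$ at random to an adjacent multiple $\tilde x_i=\sigma_ik_i$ of $\sigma_i$, preserving its mean. Round each $y_j$ to $\tilde y_j=\tau_jl_j$ in the same way. Make all roundings independent. The rounded entries lie in $[-2,2]$, and

$$\mathbb E\tilde x_i^2\le d_i+\sigma_i^2,\qquad \mathbb E\tilde y_j^2\le e_j+\tau_j^2,\qquad \mathbb E(|k|^2+|l|^2)\le23(n+m).$$

Average (4.2) over the rounding and divide by $nm$:

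$$\langle N,S\circ xy^\top\rangle\le\frac{64\lambda\nu}s+\frac{27(n+m)}{\lambda nm}=\frac{16+108}{\sqrt{s\Delta'}}.$$

Together with (4.3), this proves the theorem. ∎

Call a round *good* if the conclusions of Lemma 4.2 and Theorem 4.1 both hold. In a good round, convexity gives

$$|\langle H-O,S\circ M\rangle|\le a\beta\qquad\text{for all }a\ge0,\ M\in aK. \tag{4.4}$$

### 4.3 Halving the Undecided Part of Every Block

Let $C_1,\dots,C_r$ be blocks whose union is $X$. Say that $S$ is *$s$-thin* if $\langle S,C_l\rangle\le1/s$ for every $l$.

The procedure HALVE minimizes, to within $1/(4s)$, the convex function

$$F(M,a)=\langle S,(2-M)_+\rangle+\frac{\langle H,S\circ M\rangle+2\beta a}{12s\beta}$$

over $0\le a\le37s$ and $M\in aK$. It returns $S'=\{(i,j)\in S:M_{ij}<1\}$.

**Lemma 4.3.** *If $S$ is $s$-thin and the round is good, then $S'$ is $2s$-thin and $\langle O,S-S'\rangle\le36s\beta$.*

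**Proof.** Since $F(0,0)\le2$, the computed point has $F(M,a)\le3$. By (4.4),

$$\langle O,S\circ M\rangle+\beta a\le36s\beta.$$

Both terms are nonnegative, so $a\le36s$. Since $M\ge1$ on $S\setminus S'$, we also get $\langle O,S-S'\rangle\le36s\beta$.

Each $C_l$ lies in $K$, so the point $(M+C_l,a+1)$ is feasible. Moving to it lowers the first term of $F$ by at least $\langle S',C_l\rangle$. The block contains no 0 of $X$, so (4.4) gives $\langle H,S\circ C_l\rangle\le\beta$. The second term therefore rises by at most $3\beta/(12s\beta)=1/(4s)$. Near-optimality of $(M,a)$ now gives

$$\langle S',C_l\rangle\le\frac1{4s}+\frac1{4s}=\frac1{2s}.\qquad∎$$

### 4.4 Identification of the Remaining Entries

The procedure FINISH minimizes, to within $\beta$, the convex function

$$G(M)=\langle S,(1-M)_+\rangle+2\langle H,S\circ M\rangle$$

over $M\in rK$. For $(i,j)\in S$ it sets $\hat X_{ij}=1$ if $M_{ij}\ge1/2$, and $\hat X_{ij}=0$ otherwise.

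**Lemma 4.4.** *If $S$ is $s$-thin and the round is good, then FINISH errs on at most $10r\beta\,nm$ entries of $S$.*

**Proof.** Let $G_0$ be $G$ with $O$ in place of $H$. By (4.4), $|G-G_0|\le2r\beta$ on $rK$.

The matrix $M^*=\sum_lC_l$ lies in $rK$. It is at least 1 on the 1s of $X$ and vanishes on the 0s, so $G_0(M^*)=\langle S,O\rangle$. The computed $M$ therefore satisfies

$$G_0(M)-\langle S,O\rangle\le5r\beta.$$

Consider the contribution of an entry of $S$ to the left side, before division by $nm$. It is $(1-M_{ij})_+$ if $X_{ij}=1$. It is $(1-M_{ij})_++2M_{ij}-1\ge M_{ij}$ if $X_{ij}=0$. Every contribution is nonnegative, and a wrong entry contributes at least $1/2$. ∎

The complete method follows. We round $t$ down to a power of two.

**Algorithm 1**
Input: the revealed entries, $p$, $q$, $r$, $t$
Output: an estimate $\hat X$

```
for j = 0, ..., log2 t:  w_j := (1/8)(7/8)^j
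split the data into independent observations D_j
    with parameters (w_j q, w_j γ)          (Lemma 1, appendix)
S := all entries
for j = log2 t down to 1
    S := HALVE(S, s = t/2^j, D_j)
on S:   X̂ := FINISH(S, s = t, D_0)
off S:  X̂ := 1
return X̂
```

Both optimizations are semidefinite programs of size $2^{O(s)}\mathrm{poly}(n,m)$. To see this, write $a=\sum_ha_h$ and $M=\sum_hM_h$. Each $M_h\ge0$ is the off-diagonal part of a positive semidefinite matrix. Its diagonal $(d,e)$ is bounded by $a_h$ and satisfies

$$\frac1n\sum_i\big[d_ih_i+((Se/m)_i-a_hh_i)_+\big]\le\frac{6a_h}s.$$

The feasible regions are bounded. They also have explicit interior points: take equal $a_h$, and let each Gram matrix be a small multiple of $I+\mathbf 1\mathbf 1^\top$. The ellipsoid method therefore finds feasible points of the required accuracy in time polynomial in the size.

## 5 Limits of Recovery

### 5.1 The Threshold

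**Theorem 2.** *Let $r\le\min(n,m)$. For every estimator there is an $X\in\mathcal B_r$ with*

$$\mathbb E\,\mathrm{err}(\hat X)\ge\frac{(1-q\gamma^2)^4}{60}\,\min\Big\{1,\frac r\Delta\Big\}.$$

Suppose that $q\gamma^2$ stays away from 1, as it does for any fixed $p>0$. Then the worst-case error can tend to zero if and only if $\Delta/r\to\infty$, and Algorithm 1 with $t=r$ achieves this.

**Proof.** This is a standard testing argument. By symmetry assume $n\ge m$. Put $\theta=q\gamma^2$; we may assume $\theta<1$. Take $r$ disjoint sets of $b=\min\{\lfloor m/r\rfloor,\lceil1/\theta\rceil\}$ columns. Let each row support each of these itemsets independently with probability $1/2$.

Each of the $nr$ independent bits affects only $b$ entries. For one entry, the Bhattacharyya coefficient between the two possible laws is $1-q+q\sqrt{1-\gamma^2}\ge1-\theta$. Any guess of the bit is therefore wrong with probability at least

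$$\tfrac14(1-\theta)^{2b}\ge\tfrac14(1-\theta)^{2/\theta+2}\ge\frac{(1-\theta)^4}{4e^2}.$$

These bits determine a fraction $rb/m$ of the entries. Since $\Delta\ge\theta m/2$, that fraction is at least $\frac12\min\{1,r/\Delta\}$. Finally, $8e^2<60$. ∎

### 5.2 The Rate

Above the threshold, exhaustive search has error $O(r/\Delta)$, while Theorem 1 gives $O(\sqrt{r/\Delta})$. This difference has a computational cause.

We use the *planted clique conjecture* in the following form. For every fixed $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, $G(n,1/2)$ from $G(n,1/2)$ with a random planted clique on $\lfloor n^{1/2-\eta}\rfloor$ vertices.

**Theorem 3.** *Assume the planted clique conjecture. Fix a rational $p\in[1/3,1/2)$ and $\epsilon\in(0,1/2)$. Let $q=1$, $m=n$ and $r=2\lceil\log_2n\rceil$. No polynomial-time estimator has expected error at most $n^{-1/2-\epsilon}$ on every $X\in\mathcal B_r$ for all large $n$.*

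In this setting Algorithm 1 runs in polynomial time and has error $O(\sqrt{\log n/n})$.

**Proof.** Suppose that such an estimator exists. Put $k=\lfloor n^{1/2-\epsilon/2}\rfloor$ and $R=\lfloor n/(2k)\rfloor$. We take $n$ even; otherwise discard a vertex, which lies in the clique with probability $o(1)$.

Given a graph on $n$ vertices, let $B$ be the adjacency matrix between its two halves. A planted $k$-clique gives a uniformly placed $a\times(k-a)$ submatrix of 1s in $B$. Here $a$ is hypergeometric, and both sides are at least $k/3$ with high probability.

*The matrices.* Draw $R$ independent shapes from this law. Place rectangles of these shapes uniformly, with pairwise disjoint row sets and pairwise disjoint column sets. Let $X$ be 0 on the rectangles and 1 elsewhere.

Give the rows and columns of rectangle $l$ the label $l$. Give the other rows the label $0$, and the other columns the label $R+1$. Then $X_{ij}=1$ exactly when the two labels differ in some binary digit. Each digit accounts for two blocks, so $X\in\mathcal B_r$.

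*The reduction.* Generate the first $R-1$ rectangles. Identify the rows and columns of $B$ with $n/2$ random unused rows and $n/2$ random unused columns. Outside this square, generate $Y$ by (1.1). Inside it, set $Y_{ij}=0$ with probability $1-p$ if $B_{ij}=1$, and with probability $3p-1$ if $B_{ij}=0$.

An unplanted entry of the square becomes 0 with probability $p$. So in the planted case, $Y$ is a noisy copy of a matrix $X$ with the law above, and the planted submatrix is its last rectangle.

*The test.* Compute $\hat X$. For each row $i$, let $Q_i$ be the set of columns $j$ of $B$ with $\hat X_{ij}=0$. Accept if, for some $i$, we have $|Q_i|\ge k/4$ and at least $k/4$ rows of $B$ have density at least $0.9$ on $Q_i$.

In the planted case the $R$ rectangles are exchangeable. The expected number of errors in the rows of the last one is thus at most $n^{3/2-\epsilon}/R=o(k^2)$. With high probability one of these rows has $o(k)$ errors. Its set $Q_i$ differs from the planted columns in $o(k)$ places, and the test accepts.

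In the unplanted case, acceptance requires a submatrix of $B$ with density at least $0.9$ and both sides at least $k/4$. By Hoeffding's inequality, this has probability at most $\sum_{a,b\ge k/4}n^{a+b}e^{-0.32ab}=o(1)$. The test therefore contradicts the conjecture. ∎

## 6 Conclusion

Any union of $r$ blocks can be recovered to a fixed accuracy at the optimal order of signal strength, in time $2^{O(r)}\mathrm{poly}(n,m)$. The method charges each block only for the noise on its undecided entries, and fingerprints make that restriction convex.

Our constants are large, and we make no claim about practical performance. The main open question is whether $\Delta=r^{2-\Omega(1)}$ suffices in time polynomial in $r$ as well as in $n$ and $m$.

## 7 Appendix

**Lemma 1.** *Let $w_0,\dots,w_L>0$ have sum less than 1. An observation with known parameters $(q,\gamma)$ can be converted into independent observations of the same $X$ with parameters $(w_jq,w_j\gamma)$, in time $2^{O(L)}\mathrm{poly}(n,m)$.*

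**Proof.** Treat each entry separately. Let $P_\pm$ be the law of independent signs $\xi_0,\dots,\xi_L$ with means $\pm w_j\gamma$. The function $z\mapsto\log\frac{1+z}{1-z}$ is convex on $[0,1)$ and vanishes at 0. Hence, for $p>0$,

$$\frac{P_\mp}{P_\pm}\le\prod_j\frac{1+w_j\gamma}{1-w_j\gamma}\le\frac{1+\gamma}{1-\gamma}=\frac{1-p}p.$$

So $Q_\pm=((1-p)P_\pm-pP_\mp)/\gamma$ are probability laws, as they plainly are for $p=0$. They satisfy $(1-p)Q_\pm+pQ_\mp=P_\pm$.

For a revealed entry, draw $\xi$ from $Q_+$ if it reads 1 and from $Q_-$ if it reads 0. Then $\xi$ has law $P_+$ or $P_-$ according to the true value.

Next consider independent bits $b_j$ with means $w_jq$. They are not all zero with some probability $q^*\le q$. For a revealed entry, with probability $q^*/q$, draw $b$ conditioned on being nonzero. In all other cases set $b=0$. Observation $j$ reports $b_j\xi_j$. ∎

**Proof of Theorem 1.** Rounding $t$ down to a power of two changes (3.1) by a factor of at most $\sqrt2$. If $\Delta<512t$, then $r/\sqrt{t\Delta}\ge\sqrt{t/\Delta}>512^{-1/2}$, and any output satisfies (3.1) for large $c$. So assume $\Delta\ge512t$.

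Round $j$ has $s_j=t/2^j$ and strength $\Delta_j=w_j^3\Delta$. Therefore

$$\frac{s_j}{\Delta_j}=\frac{512t}\Delta\Big(\frac{256}{343}\Big)^j\le1.$$

Condition on the earlier rounds. The current $S$ is then fixed, and by Lemma 1 the current observation is independent of it. By Lemma 4.2 and Theorem 4.1, the round is good except with probability $2e^{-(n+m)}$. Since $n+m\ge4\Delta\ge2048t$, all rounds are good except with probability

$$2(1+\log_2t)\,e^{-(n+m)}\le2^{-(n+m)}.$$

Assume that they are. The initial set is 1-thin. By Lemma 4.3 and induction, the set entering round $j$ is $s_j$-thin.

An entry outside the final $S$ is wrong only if it is a 0 removed by HALVE. Lemmas 4.3 and 4.4 now give

$$\mathrm{err}(\hat X)\le9000\sum_{j\ge1}\sqrt{\frac{s_j}{\Delta_j}}+\frac{2500\,r}{\sqrt{t\Delta_0}}=O\Big(\sqrt{\frac t\Delta}+\frac r{\sqrt{t\Delta}}\Big).$$

Since $t\le r$, the first term is at most the second. The running time follows from Section 4.4 and Lemma 1. ∎

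**Proof of Corollary 1.** We may assume $\Delta\ge512r$. We use the following case of the approximation scheme in [13]. Given a binary matrix, one can find in time $f(r)\,\mathrm{poly}(n,m)$ a union of $r$ blocks whose Hamming distance to it is at most twice the minimum. Repetition makes the success probability $0.99$.

Run Algorithm 1 with $t=r$ for all admissible $p',q'$ that are multiples of $1/(100nm)$. Apply the approximation scheme to each result. Return the candidate that agrees with the most revealed entries.

One grid point has $p'\le p$ and $q'\ge q$, each within one step. Its strength is at least $\Delta$, and its observation law is within $0.02$ of the true law in total variation. By Theorem 1 and the triangle inequality, its candidate has error at most $3c\sqrt{r/\Delta}$ with probability at least $0.96$.

It remains to check the selection. Define $H$, $N$ and $\nu$ from the full observation. Maximizing agreements is the same as maximizing $\psi(X')=\langle\frac12-H,X'\rangle$, and

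$$\psi(X')-\psi(X)=-\tfrac12\mathrm{err}(X')-\langle N,X'-X\rangle.$$

Apply (4.1) with $A=\pm(X'-X)$, $\lambda=1/(4\nu)$ and $z=(r+2)(n+m)$. Except with probability $e^{-(n+m)}$, every $X'\in\mathcal B_r$ satisfies

$$\big|\psi(X')-\psi(X)+\tfrac12\mathrm{err}(X')\big|\le\tfrac14\mathrm{err}(X')+\frac{4(r+2)}\Delta. \tag{7.1}$$

The selected candidate thus has at most three times the error of the best one, plus $O(r/\Delta)$. ∎

**Proof of Proposition 1.** A matching is *induced* if the graph has no other edge among its vertices. For infinitely many $k$, there is a graph on $k$ vertices with $(1-o(1))\binom k2$ edges that is the edge-disjoint union of $k^{1+o(1)}$ induced matchings [1, Theorem 2.6].

Index both rows and columns by pairs $(u,a)$, where $u$ is a vertex and $a\in\{\pm1\}^k$. Thus $n=k2^k$. For each matching $E$ and each sign $\xi$, let $D$ be the set of pairs $(u,a)$ such that $u$ has a partner $v$ in $E$ and $a_v=\xi$. Let $X$ be the union of the $r=k^{1+o(1)}$ blocks $D\times D$.

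If $u$ and $v$ are adjacent, then the matching containing $uv$ is the only one that covers both. Hence the entry of $2X-1$ at $((u,a),(v,b))$ equals $a_vb_u$.

Let $W$ agree with $2X-1$ on these entries and vanish elsewhere. Then $W=\sum f_{uv}f_{vu}^\top$, summed over ordered adjacent pairs, where $f_{uv}(u',a)=1_{u'=u}\,a_v$. The vectors $f_{uv}$ are orthogonal and have squared length $n/k$. So $W$ has operator norm $n/k$.

The matrix $W$ has $(1-o(1))n^2$ nonzero entries. If $M$ has mean hinge loss at most $1/4$, then $\sum W_{ij}M_{ij}\ge(3/4-o(1))n^2$. By duality, the nuclear norm of $M$ is at least $(3/4-o(1))kn=r^{1-o(1)}n$. ∎
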